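# Randomized Algorithms for Common Solutions to Variational Inequalities: Exact Fejér Monotonicity and Strong Convergence with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite systems of monotone Lipschitz variational inequalities with a common solution in a Hilbert space. Subgradient extragradient methods are Fejér monotone, but their convergence is guaranteed only in the weak topology. Their hybrid versions converge strongly but lose Fejér monotonicity. We show that randomization gives both properties with probability $1-\delta$, for any $\delta\in(0,1)$, and that the cost depends on what is allowed to fail. Cost is measured by the expected number of jumps of size $r$. Our first algorithm is always Fejér monotone and almost surely converges in norm. Its limit is a solution with probability at least $1-\delta$, and its cost is quadratic in $1/r$ up to logarithms. Our second algorithm almost surely converges in norm to a solution. Given a ball of radius $R$ about the starting point that contains the solution set, it is Fejér monotone with probability at least $1-\delta$, at a cost exponential in $R/r$. For first-order black-box algorithms in infinite dimensions that converge almost surely to a solution, we prove that this exponential cost is unavoidable and that the radius assumption cannot be dropped. Both algorithms have parallel and cyclic forms.

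**Keywords:** variational inequality; hybrid method; Fejér monotonicity; strong convergence; randomized algorithm; lower bound

## 1. Introduction

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $A:H\to H$ a mapping. The variational inequality problem [1] asks for $s\in K$ such that
$$\langle As,v-s\rangle\ge0\quad\text{for all }v\in K.$$
Its solution set is denoted by $VI(A,K)$.

When $A$ is monotone and $L$-Lipschitz, the problem can be solved by the extragradient method of Korpelevich [2]. Censor, Gibali and Reich [3] replaced its second projection by a projection onto a half-space. For $0<\lambda<1/L$, their subgradient extragradient method is $x_{n+1}=\Lambda(x_n)$, where
$$\begin{cases}t=P_K(u-\lambda Au),\\ \Xi=\{v:\langle u-\lambda Au-t,v-t\rangle\le0\},\\ \Lambda(u)=P_\Xi(u-\lambda At).\end{cases}\tag{1}$$
The iterates are *Fejér monotone*: no step increases the distance to any solution. This property underlies the convergence theory of most projection methods, but it yields only weak convergence. Failure of norm convergence for particular methods was shown by Genel and Lindenstrauss [4], Güler [5] and Hundal [6], and recently in [7,8].

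The usual remedy is the hybrid method of Haugazeau [9], developed in [10–12]:
$$\begin{cases}C_n=\{v:\|\Lambda(x_n)-v\|\le\|x_n-v\|\},\\ Q_n=\{v:\langle x_0-x_n,v-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{2}$$
The shrinking projection method [13] projects $x_0$ onto $C_0\cap\dots\cap C_n$ instead. Both converge strongly, and neither is Fejér monotone.

We consider the problem of common solutions to variational inequalities (CSVIP) [14], which is to find a point of
$$\Theta=\bigcap_{i=1}^N VI(A_i,K_i).$$
Hieu [15] gave parallel and cyclic hybrid methods for it. Hammad, ur Rehman and De la Sen [16] added inertial terms and shrinking projections. Their proof obtains strong convergence from the fixed anchor. However, their inequality (7) discards a cross term, which requires
$$\langle x_{n+1}-s,\,x_{n+1}-x_n\rangle\le0\quad\text{for all }s\in\Theta.\tag{3}$$
This is a strengthened form of Fejér monotonicity, and it can fail when the anchor is fixed (Example 1). One is led to ask whether any algorithm has both of the properties used in that proof.

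To answer this, we separate three properties of a run:

- **(F)** $\|x_{n+1}-s\|\le\|x_n-s\|$ for all $n$ and all $s\in\Theta$.
- **(W)** $\{x_n\}$ converges weakly to a point of $\Theta$.
- **(S)** $\{x_n\}$ converges in norm.

Our goal is to decide when a randomized algorithm can have two of them almost surely and the third with probability at least $1-\delta$, where $0<\delta<1$. As in ergodic theory [17], we quantify norm convergence by the number $J_r$ of jumps of size $r$. The answers are given below. The negative ones concern first-order black-box algorithms in a separable infinite-dimensional space.

| Almost surely | With probability $\ge1-\delta$ | Answer |
|---|---|---|
| (F), (S) | (W) | Possible, even with (3), and $\mathbb EJ_r=O(\delta^{-1}r^{-2}\ln^2(1/r))$ as $r\to0$. |
| (W), (S) | (F) | Possible if a radius $R$ with $\Theta\subset B(x_0,R)$ is known, but not on the class of all problems. For fixed $\delta$ and large $R/r$, the optimal worst-case value of $\ln\mathbb EJ_r$ has order $R/r$. |
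| (F), (W) | (S) | Impossible, even if such a radius is known. |

The first two rows are the main results. The closest earlier positive result is the weak-to-strong principle of Bauschke and Combettes [10], which obtains strong convergence by giving up (F). The third row is in the spirit of [4–7] and completes the classification.

Several ideas come from elsewhere. Stopping at a random moment to wait for progress is modelled on the "fireworks" argument of computability theory [18]. The exponential reflects the logarithmic growth of the triangular truncation [19]. The lower bounds use resisting oracles [20], random hidden directions as in [21], spirals as in [6,7], and a discrete form of the stability estimate for Moreau's sweeping process [22].

Section 2 contains the definitions and lemmas. Section 3 proves the three theorems. Section 4 gives two examples, and Sections 5 and 6 discuss the results.

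## 2. Definitions and Necessary Lemmas

Throughout, $K_1,\dots,K_N$ are nonempty closed convex sets, $A_1,\dots,A_N:H\to H$ are monotone and $L$-Lipschitz, $\Theta\ne\emptyset$, and $0<\lambda<1/L$. The set $\Theta$ is closed and convex. Balls $B(x,R)$ are closed. Let $\Lambda_i$ be the map (1) for $(A_i,K_i)$, and put
$$\rho_i(u)=\|u-P_{K_i}(u-\lambda A_iu)\|,\qquad \rho(u)=\max_i\rho_i(u).$$
When step $n$ evaluates the operators at a point $u_n$, the *parallel control* chooses an index $i_n$ maximizing $\rho_i(u_n)$. The *cyclic control* chooses $i_n=(n\bmod N)+1$.

**Definition 1.** The number $J_r$ of $r$-jumps of $\{x_n\}$ is the supremum of all $k$ for which there are indices $n_1<m_1\le n_2<\dots\le n_k<m_k$ with $\|x_{m_j}-x_{n_j}\|\ge r$ for every $j$.

Thus (S) holds exactly when $J_r<\infty$ for every $r>0$.

**Lemma 1.** *For $u\in H$ and $s\in\Theta$,*
$$\|\Lambda_i(u)-s\|^2\le\|u-s\|^2-(1-\lambda^2L^2)\rho_i(u)^2,\qquad \|\Lambda_i(u)-u\|\ge(1-\lambda L)\rho_i(u).\tag{4}$$
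*Under either control, if $u_{n+1}-u_n\to0$ and $\Lambda_{i_n}(u_n)-u_n\to0$, then every weak subsequential limit of $\{u_n\}$ lies in $\Theta$.*

**Proof.** The first inequality is [3, Lemma 3.2]. In (1) we have $t=P_\Xi(u-\lambda Au)$, so $\|\Lambda(u)-t\|\le\lambda L\|u-t\|$. This gives the second inequality.

Hence $\rho_{i_n}(u_n)\to0$. Each $\rho_i$ is Lipschitz, so $\rho(u_n)\to0$ under either control. For $t_n=P_{K_i}(u_n-\lambda A_iu_n)$ and $v\in K_i$,
$$\langle A_iv,v-t_n\rangle\ge\langle A_it_n,v-t_n\rangle\ge\langle A_it_n-A_iu_n+\lambda^{-1}(u_n-t_n),v-t_n\rangle.$$
A weak subsequential limit $\bar u$ therefore lies in $K_i$ and satisfies $\langle A_iv,v-\bar u\rangle\ge0$ for all $v\in K_i$. By Minty's lemma, $\bar u\in VI(A_i,K_i)$. ∎

Both algorithms use the following device to decide when to toss a coin.

**Definition 2.** Fix $\sigma>0$, radii $r_l=\sigma4^{-l}$, and probabilities $p_l\in(0,1]$ for $l\ge0$. We keep *checkpoints* $y^0,y^1,\dots$, all initially equal to $x_0$. To *test* a point $z$ during step $n$ is to look for the least $l$ with $\|z-y^l\|>r_l$.

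If there is no such $l$, the checkpoints are unchanged. Otherwise an *exit of level $l$* occurs, and a fresh coin with probability $p_l$ of heads is tossed. At the end of that step, every $y^j$ with $j\ge l$ is reset to $x_{n+1}$. The total number of exits of level $l$ is denoted by $X_l$.

At any time, only finitely many checkpoints are distinct.

**Lemma 2.** *Suppose that the current iterate always lies in $B(y^l,r_l)$ for every $l$.*

(i) *If $2r_l<r$, then $J_r\le X_0+\dots+X_l$. In particular, (S) holds if every $X_l$ is finite.*

(ii) *Suppose that some exits of level $l$ are marked, each on the basis of the history before its coin is tossed. Then the expected number of marked exits showing heads is $p_l$ times the expected number of marked exits.*

**Proof.** While no exit of level at most $l$ occurs, the iterates stay in one ball of radius $r_l$. This proves (i). For (ii), condition on the history before the toss at step $n$ and sum over $n$. ∎

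A Fejér monotone sequence can make a fixed amount of progress toward one point only boundedly often. The next lemma shows that this remains true when the point may change at every step within a bounded set.

**Lemma 3.** *Let $v_0,v_1,\dots\in B(y,a)$ be Fejér monotone with respect to a set $Z\subset B(y,R)$, and let $\varepsilon>0$. The number of indices $k$ such that*
$$\|v_{k-1}-s\|^2-\|v_k-s\|^2\ge\varepsilon\quad\text{for some }s\in Z$$
*is at most $\exp\big(1+\pi(2a^2+4aR)/\varepsilon\big)$.*

**Proof.** Hilbert's inequality [23] states that $|\sum_{j\ne k}\alpha_j\beta_k/(k-j)|\le\pi\|\alpha\|_2\|\beta\|_2$. Applying it to coordinates and using the Cauchy–Schwarz inequality extends it to vectors, with $\langle\alpha_j,\beta_k\rangle$ in place of $\alpha_j\beta_k$.

Take $y=0$. After passing to a subsequence, suppose that the indices $1,\dots,m$ have the stated property, with witnesses $s_1,\dots,s_m$. For $1\le j,k\le m$ put
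$$G_{jk}=\|v_j-s_k\|^2-\|v_k-s_k\|^2=\|v_j\|^2-2\langle v_j,s_k\rangle-\big(\|v_k\|^2-2\langle v_k,s_k\rangle\big).$$
Then $G_{jk}\ge\varepsilon$ for $j<k$, and $G_{jk}\le0$ for $j>k$. Hence
$$\sum_{j\ne k}\frac{G_{jk}}{k-j}\ge\varepsilon\sum_{d=1}^m\frac{m-d}{d}\ge\varepsilon m(\ln m-1).$$
Hilbert's inequality, applied to each of the three terms of $G_{jk}$, bounds the left side by $\pi m(2a^2+4aR)$. ∎

The matching lower bound rests on the following curve.

**Lemma 4.** *For every integer $M\ge2^{10}$ there are a $C^1$ curve $c:[0,1]\to\ell^2$ with $c(0)=0$ and vectors $h(t)\in\ell^2$ such that, for $\tau,t\in[0,1]$:*

(i) *$\langle c'(\tau),h(t)\rangle=0$ if $\tau\le t$;*

(ii) *$\langle c'(\tau),c(t)+h(t)-c(\tau)\rangle\ge0$;*

(iii) *$\|c(t)\|+\|h(t)\|\le40\ln M$;*

(iv) *$\|c(j/M)-c((j-1)/M)\|\ge1$ for $j=1,\dots,M$.*

**Proof.** Put $m=M^2$, $a_n=(1+n/m)^{-3}$, and
$$\mathcal L=\sum_{j=1}^m\frac1j=\sum_{n\ge1}\frac1{n(1+n/m)}\le1+2\ln M.$$
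Define
$$\gamma(t)=\Big(\sqrt{a_n/n}\,(\cos nt,\sin nt)\Big)_{n\ge1},\qquad\omega(s)=\sum_{n\ge1}a_n\sin ns.$$
Since $\sum na_n\le m\sum(1+n/m)^{-2}\le m^2$, the curve $\gamma$ is $C^1$ and $\omega(s)\le m^2s$ for $s\ge0$. Moreover,
$$\|\gamma(t)\|^2\le\mathcal L,\qquad\langle\gamma'(\tau),\gamma(t)-\gamma(\tau)\rangle=\omega(t-\tau),\qquad\|\gamma(t+s)-\gamma(t)\|^2=2\int_0^s\omega.\tag{5}$$

**Step 1. Bounds on $\omega$.** For the probability measure $d\mu=\frac12x^2e^{-x}dx$ on $(0,\infty)$, we have $a_n=\int e^{-nx/m}d\mu$. Summing the geometric series gives
$$\omega(s)=\int\frac{\sin s}{4\sinh^2(x/2m)+4\sin^2(s/2)}\,d\mu(x).$$
Thus $0\le\omega(s)\le\frac12\cot(s/2)\le1/s$ on $(0,1]$.

If $4/m\le s\le1$ and $x\le3$, the denominator is at most $2s^2$ and $\sin s\ge4s/5$. Since $\mu((0,3])>1/2$, we get $\omega(s)\ge1/(5s)$ for such $s$. Consequently,
$$\|\gamma(t+1/M)-\gamma(t)\|^2\ge\tfrac25\ln(M/4)\ge\mathcal L/9.\tag{6}$$

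**Step 2. A one-sided majorant.** Let $\beta(s)=m(1-m|s|)_+$ and
$$\Omega(s)=\sum_{j=1}^m j^{-1}\beta(s-j/m).$$
This function vanishes outside $(0,2)$. It equals $m^2s$ on $[0,1/m]$, and on $[1/m,1]$ it is a piecewise linear interpolant of the convex function $1/s$. Hence $\Omega\ge\omega$ on $[0,1]$.

Let $\Phi$ be the $2\pi$-periodization of $\Omega(s)-\Omega(s-\pi)$. It is continuous and piecewise linear, has mean zero, and equals $\Omega$ on $[-1,1]$. We have
$$\Big|\int\beta(s)e^{-ins}ds\Big|=\Big(\frac{\sin(n/2m)}{n/2m}\Big)^2\le9(1+n/m)^{-2}.$$
So the $n$th harmonic of $\Phi$ has amplitude at most $(18/\pi)\mathcal L(1+n/m)^{-2}\le6\mathcal L(1+n/m)^{-2}$.

**Step 3. The vectors $h(t)$.** The $n$th block of $\gamma'(\tau)$ is $\sqrt{na_n}(-\sin n\tau,\cos n\tau)$. Matching Fourier coefficients gives a vector $\tilde h(t)$ with $\langle\gamma'(\tau),\tilde h(t)\rangle=\Phi(\tau-t)$ for all $\tau$, and
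$$\|\tilde h(t)\|^2\le\sum_n\frac{36\mathcal L^2(1+n/m)^{-4}}{na_n}=36\mathcal L^3.$$
Set $c=3\mathcal L^{-1/2}(\gamma-\gamma(0))$ and $h=3\mathcal L^{-1/2}\tilde h$.

Property (i) holds because $\Phi=0$ on $[-1,0]$. By (5), the expression in (ii) is a positive multiple of $\omega(t-\tau)+\Omega(\tau-t)$. This is nonnegative by Steps 1 and 2, since $\omega$ is odd. Next, $\|c(t)\|+\|h(t)\|\le6+18\mathcal L\le40\ln M$. Finally, (iv) follows from (6). ∎

The lower bounds use only the special case $N=1$, $K_1=H$, $A_1=\nabla f$.

**Definition 3.** Let $H$ be separable and infinite-dimensional, and let $x_0=0$. For $0<R\le\infty$, let $\mathcal P_R$ be the class of convex functions $f$ with 1-Lipschitz gradient such that $\emptyset\ne\Theta=\arg\min f\subset B(0,R)$. Here $B(0,\infty)=H$.

A *black-box algorithm* has a random seed. At each step $n\ge1$ it chooses a point $u$, receives $(f(u),\nabla f(u))$, and outputs $x_n$. Its queries and outputs are arbitrary measurable functions of the seed and the answers received so far.

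Outputs may be repeated, so this model allows any number of queries between two changes of the iterate. The next lemma forces such an algorithm to follow a prescribed path.

**Lemma 5.** *Let $0<\eta<R\le\infty$ and $\theta>0$. Suppose that a black-box algorithm has (W) almost surely on every problem of $\mathcal P_R$. Let $c_k,\nu_k$, indexed by $0\le k\le T$ or by all $k\ge0$, be vectors in a separable Hilbert space $\mathcal X$. Assume that $c_0=0$, that the $\nu_k$ are linearly independent, and that*
$$\sum_k\|c_{k+1}-c_k-\nu_k\|\le\eta,\qquad\sum_k\|\nu_k\|^2\le\eta^2.\tag{7}$$
*Put*
$$Z_k=\{v\in\mathcal X:\|v\|\le R-\eta,\ \langle\nu_j,v-c_j\rangle\ge0\text{ for }j\le k\},\qquad Z=\bigcap_kZ_k.$$
*Assume one of the following.*

(A) *For each $k$ there is $h_k\perp\nu_0,\dots,\nu_k$ with $\|c_k\|+\|h_k\|\le R-\eta$ and $c_k+h_k\in Z$.*

(B) *$Z\ne\emptyset$, $c_k\in Z_k$ for each $k$, and the algorithm has (F) almost surely on every problem of $\mathcal P_R$.*

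*Then there are $f\in\mathcal P_R$ and times $n_0<n_1<\cdots$ such that, with probability at least $1-\theta$, the run on $f$ either violates (F) or satisfies*
$$\|x_{n_k}-x_{n_j}\|\ge\|c_k-c_j\|-12\eta\quad\text{for all }j,k.\tag{8}$$

**Proof.** In case (B), put $h_k=0$. Let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of the $\nu_k$, with closed span $\mathcal X_0$. Projecting $h_k$ onto $\mathcal X_0$ preserves (A). We may therefore assume that $h_k$ lies in the closed span of $\{e_j:j>k\}$. Put
$$b_k=\langle\nu_k,c_k\rangle,\qquad\eta_k=2^{-k-1}\eta,\qquad\theta_k=2^{-k-1}\theta/3.$$

**Step 1. A family of random problems.** Choose positive integers $d_0\le d_1\le\cdots$ with $d_{k+1}\ge\|h_k\|^2/(\theta_k\eta_k^2)$. In $H$, choose an orthonormal system consisting of a vector $e$ and vectors $e_{k,i}$, $1\le i\le d_k$. Also fix an isometric copy of $\mathcal X_0^\perp$ orthogonal to this system.

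Let $\iota_k$ be uniform on $\{1,\dots,d_k\}$ and $w$ uniform on $[0,\eta]$, all independent of one another and of the seed. Let $U:\mathcal X\to H$ be the linear isometry that sends $e_k$ to $e_{k,\iota_k}$ and maps $\mathcal X_0^\perp$ to its fixed copy.

Discarding a null set, assume that $w/\eta$ is not a dyadic rational. Let $I_j$ be the closed dyadic subinterval of $[0,\eta]$ of length $2^{-j}\eta$ that contains $w$. Define
$$q(v)=\sup_{j\ge0}2^{-j}\operatorname{dist}(\langle v,e\rangle,I_j),$$
$$g_k(v)=\max\Big\{q(v),\ \|v-\langle v,e\rangle e\|-(R-\eta),\ \max_{j\le k}\alpha_j\big(b_j-\langle U\nu_j,v\rangle\big)\Big\},\qquad g=\sup_kg_k.$$
The middle entry is omitted if $R=\infty$. The nonrandom constants $\alpha_j>0$ are chosen in Step 3 and satisfy $\alpha_j(|b_j|+\|\nu_j\|)\le1$.

The function $q$ vanishes exactly where $\langle v,e\rangle=w$. The functions $g_k$ and $g$ are nonnegative, convex and Lipschitz. Their zero sets lie in $B(0,R)$ and contain $UZ_k+we$ and $UZ+we$, respectively.

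Let $f_k$ and $f$ be their Moreau envelopes, so that
$$f_k(u)=\min_v\{g_k(v)+\tfrac12\|v-u\|^2\}.$$
If $\hat u$ is the minimizer, then $\nabla f_k(u)=u-\hat u$. Such an envelope is convex, has a 1-Lipschitz gradient, and has the same minimizers as the original function [24]. Hence $f_k,f\in\mathcal P_R$. Note that $f_k$ depends only on $w,\iota_0,\dots,\iota_k$.

**Step 2. Almost surely, every query $u$ in the run on $f_k$ has $g_k(\hat u)>0$.** Suppose that $\langle\hat u,e\rangle=w$. Since $w$ is interior to each $I_j$, we have $q(\hat u+te)=o(|t|)$. The other entries of $g_k$ are constant in the direction $e$. Minimality of $\hat u$ then gives $\langle u-\hat u,e\rangle=0$, that is, $\langle u,e\rangle=w$.

Thus $\langle u,e\rangle\ne w$ implies $q(\hat u)>0$. In that case, $q$ coincides near $\hat u$ with the maximum of finitely many of its terms. By convexity, replacing $q$ by this finite maximum does not change the answer to the query. As $w$ varies, only countably many such finite maxima occur.

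Fix the seed and $\iota_0,\dots,\iota_k$. By induction, all queries up to and including the first one with $\langle u,e\rangle=w$ belong to a countable set that does not depend on $w$. Such a query can therefore occur for only countably many $w$. This proves the claim.

**Step 3. Choice of the constants.** Put $n_{-1}=0$. Suppose that $\alpha_0,\dots,\alpha_k$ and $n_{k-1}$ are fixed, and consider the run on $f_k$. By (W), there is a nonrandom $n_k>n_{k-1}$ such that
$$\langle U\nu_k,x_{n_k}\rangle\ge b_k-\eta_k^2\tag{9}$$
with probability at least $1-\theta_k$.

The vector $\Delta_k=x_{n_k}-x_{n_{k-1}}$ in this run is independent of $(\iota_j)_{j>k}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\langle\Delta_k,Uh_k\rangle^2\mid\Delta_k\big]\le\|h_k\|^2\sum_{j>k}\frac1{d_j}\sum_{i}\langle\Delta_k,e_{j,i}\rangle^2\le\frac{\|h_k\|^2\|\Delta_k\|^2}{d_{k+1}}.$$
By Markov's inequality, with probability at least $1-\theta_k$,
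$$|\langle\Delta_k,Uh_k\rangle|\le\eta_k\|\Delta_k\|.\tag{10}$$

By Step 2, there is $\varepsilon_k>0$ such that, with probability at least $1-\theta_k$, each of the first $n_k$ queries satisfies $g_k(\hat u)\ge\varepsilon_k(1+\|\hat u\|)$. We require $\alpha_j(|b_j|+\|\nu_j\|)\le\varepsilon_k$ for all $j>k$. Each $\alpha_j$ is subject to only finitely many requirements, so the induction can continue.

On the last event, $g(\hat u)=g_k(\hat u)$ at all these queries, while $g\ge g_k$ everywhere. So $f$ and $f_k$ give the same answers, and the two runs agree up to time $n_k$.

Altogether, with probability at least $1-\theta$, this agreement holds for every $k$, and (9) and (10) hold in the run on $f$. We work on this event.

**Step 4. The run follows the path.** Assume that the run on $f$ has (F). Put $\bar c_k=Uc_k+we$ and $s_k=\bar c_k+Uh_k$. Then
$$\|x_{n_k}-s_k\|\le\|x_{n_{k-1}}-s_k\|.$$
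In case (A), this holds because $s_k$ minimizes $f$. In case (B), it holds almost surely because $s_k$ minimizes $f_k$ and the runs agree.

Write $E_k=\|x_{n_k}-\bar c_k\|$ and $E_k'=\|x_{n_{k-1}}-\bar c_k\|$. Expanding squares and using (10) gives
$$E_k^2-E_k'^2\le2\eta_k\|\Delta_k\|\le2\eta_k(E_k+E_k').$$
Hence $E_k\le E'_k+2\eta_k$. By (9),
$$\|x_{n_k}-\bar c_k-U\nu_k\|^2\le E_k^2+2\eta_k^2+\|\nu_k\|^2.$$
Therefore
$$E_{k+1}\le\big(E_k^2+2\eta_k^2+\|\nu_k\|^2\big)^{1/2}+\|c_{k+1}-c_k-\nu_k\|+2\eta_{k+1}.$$
Since $E_0\le\eta+2\eta_0$, induction with Minkowski's inequality and (7) yields
$$E_k\le\eta+2\sum_j\eta_j+\sum_j\|c_{j+1}-c_j-\nu_j\|+\Big(\sum_j(2\eta_j^2+\|\nu_j\|^2)\Big)^{1/2}\le6\eta.$$
This implies (8). By Fubini's theorem, some fixed realization of $f$ has the required property. ∎

## 3. Main Theorems

We write $D=\operatorname{dist}(x_0,\Theta)$ and fix $\delta\in(0,1)$. Unless stated otherwise, Theorems 1 and 2 hold for both controls and in every real Hilbert space.

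The first algorithm is the hybrid method (2) with a movable anchor, and its output is the sequence of anchors. Normally the anchor moves at every step. Occasionally it is held until a move of prescribed length becomes available.

**Theorem 1 (Random anchor algorithm).** *Let $\sigma>0$ and $p_l=\delta/((l+1)(l+2))$. Start with $u_0=x_0$ and $\tau_0=0$, and compute*
$$\begin{cases}C_n=\{v:\|\Lambda_{i_n}(u_n)-v\|\le\|u_n-v\|\},\\ Q_n=\{v:\langle x_n-u_n,v-u_n\rangle\le0\},\\ u_{n+1}=P_{C_n\cap Q_n}x_n.\end{cases}$$
*If $\|u_{n+1}-x_n\|\le\tau_n$, put $x_{n+1}=x_n$ and $\tau_{n+1}=\tau_n$. Otherwise, move the anchor to $x_{n+1}=u_{n+1}$ and test this point. In that case, put $\tau_{n+1}=r_l/4$ if an exit of level $l$ occurs and shows heads, and $\tau_{n+1}=0$ if not. Then:*

(i) *Every run satisfies (3). Equivalently,*
$$\|x_{n+1}-s\|^2+\|x_{n+1}-x_n\|^2\le\|x_n-s\|^2\quad\text{for all }n\text{ and all }s\in\Theta.$$

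(ii) *Almost surely, $\{x_n\}$ converges in norm to a point $\bar x$ with $\operatorname{dist}(\bar x,\Theta)\le\sigma/4$. There is an absolute constant $C$ such that*
$$\mathbb EJ_r\le C\delta^{-1}(D/r)^2\ln^2(2\sigma/r)\quad\text{for }0<r\le\sigma.$$

(iii) *On an event of probability at least $1-\delta$, we have $\bar x\in\Theta$.*

(iv) *Suppose that the control is parallel and that $\operatorname{dist}(u,\Theta)\le\kappa\rho(u)$ on $B(x_0,2D)$, where $\kappa\ge1$. Then, on the same event,*
$$\|x_n-\bar x\|^2\le4\chi^{-1}(1-\chi)^nD^2,\qquad\chi=\frac{(1-\lambda L)^2}{16\kappa^2}.$$

**Proof.** We proceed in five steps.

**Step 1. The algorithm is well defined and (i) holds.** By (4), $\Theta\subset C_n$, and $Q_0=H$. If $\Theta\subset Q_n$, then $u_{n+1}$ exists and
$$\langle x_n-u_{n+1},s-u_{n+1}\rangle\le0\quad(s\in\Theta).\tag{11}$$
If the anchor stays, (11) says that $\Theta\subset Q_{n+1}$, and (3) is trivial. If it moves, then $Q_{n+1}=H$ and (11) is (3).

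By construction, $\|u_n-x_n\|\le\tau_n$ for every $n$, and the hypothesis of Lemma 2 holds.

**Step 2. Weak subsequential limits of $\{u_n\}$ are solutions.** For $s\in\Theta$, put
$$V_n(s)=\|x_n-s\|^2-\|u_n-x_n\|^2.$$
Since $s\in Q_n$, we have $V_n(s)\ge\|u_n-s\|^2$. Whether or not the anchor moves, (11) gives $V_{n+1}(s)\le\|x_n-s\|^2-\|u_{n+1}-x_n\|^2$. Since $u_{n+1}\in Q_n$,
$$\|u_{n+1}-x_n\|^2\ge\|u_n-x_n\|^2+\|u_{n+1}-u_n\|^2.$$
Hence
$$V_{n+1}(s)\le V_n(s)-\|u_{n+1}-u_n\|^2.\tag{12}$$
Taking $s=P_\Theta x_0$ shows that $u_n\in B(x_0,2D)$ and $u_{n+1}-u_n\to0$. Since $u_{n+1}\in C_n$,
$$\|\Lambda_{i_n}(u_n)-u_n\|\le2\|u_{n+1}-u_n\|.\tag{13}$$
Lemma 1 now applies.

**Step 3. Proof of (ii).** By (i), $\sum_n\|x_{n+1}-x_n\|^2\le D^2$. After heads at level $l$, the next move of the anchor, if there is one, is longer than $r_l/4$. So level $l$ has at most $16D^2/r_l^2+1$ heads.

All anchors lie in $B(P_\Theta x_0,D)$, so $X_l=0$ unless $r_l<2D$. Lemma 2(ii) therefore gives
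$$\mathbb EX_l\le\frac{20D^2}{p_lr_l^2}.$$
By Lemma 2(i), $\{x_n\}$ converges in norm almost surely. For $r\le\sigma$, the least $l$ with $2r_l<r$ satisfies $r_l\ge r/8$ and $l\le\log_4(8\sigma/r)$. Summing the last display over the levels up to $l$ gives the bound on $\mathbb EJ_r$.

If the anchor moves infinitely often, then $u_n=x_n$ infinitely often, and $\bar x\in\Theta$ by Step 2. Otherwise $x_n=\bar x$ and $\tau_n=\bar\tau$ for all large $n$. The points $u_n$ then remain in $B(\bar x,\bar\tau)$, so Step 2 gives
$$\operatorname{dist}(\bar x,\Theta)\le\bar\tau\le\sigma/4.\tag{14}$$

**Step 4. Proof of (iii).** Call an exit of level $l$ at step $n$ *late* if $\operatorname{dist}(x_{n+1},\Theta)\le r_l/2$. After a late exit, (i) keeps all anchors, and hence all subsequent values of $y^l$, in $B(P_\Theta x_{n+1},r_l/2)$. No further exit of level $l$ can occur. Each level therefore has at most one late exit.

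By Lemma 2(ii), the probability that some late exit shows heads is at most $\sum_lp_l=\delta$. If none does, then
$$\tau_n\le\tfrac12\operatorname{dist}(x_n,\Theta)\quad\text{for all }n.\tag{15}$$
Together with (14), this shows that $\bar x\in\Theta$ also when the anchor moves only finitely often.

**Step 5. Proof of (iv).** Put $D_n=\operatorname{dist}(x_n,\Theta)$. By (15), $\operatorname{dist}(u_n,\Theta)\ge D_n/2$. Then (4), (13) and the error bound give $\|u_{n+1}-u_n\|^2\ge\chi D_n^2$.

Let $T_n=\sum_{k\ge n}D_k^2$. Summing (12) from $n$ onward with $s=P_\Theta x_n$ yields $\chi T_n\le D_n^2$. Thus $T_{n+1}\le(1-\chi)T_n$, and so
$$D_n^2\le T_n\le\chi^{-1}(1-\chi)^nD^2.$$
Finally, $\|x_n-\bar x\|\le2D_n$ by (i). ∎

The second algorithm almost surely converges in norm to a solution. It is the ordinary subgradient extragradient method with rare inertial steps whose coefficient is $-1/2$.

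**Theorem 2 (Random inertia algorithm).** *At step $n$, compute $z_n=\Lambda_{i_n}(x_n)$, test $z_n$, and put*
$$x_{n+1}=\begin{cases}z_n-\frac12(z_n-y^l)&\text{if an exit of level }l\text{ occurs and shows heads},\\ z_n&\text{otherwise}.\end{cases}$$
*For a finite $R>0$ with $R\ge D$, let $\Theta_R=\Theta\cap B(x_0,R)$. Call step $n$* $R$-faulty *if $\|x_{n+1}-s\|>\|z_n-s\|$ for some $s\in\Theta_R$. Every other step satisfies*
$$\|x_{n+1}-s\|^2\le\|x_n-s\|^2-(1-\lambda^2L^2)\rho_{i_n}(x_n)^2\quad\text{for all }s\in\Theta_R.\tag{16}$$
*Moreover:*

(i) *For any $\sigma>0$ and any $p_l\in(0,1]$, almost surely $\{x_n\}$ converges in norm to a point of $\Theta$.*

(ii) *Let $\sigma=R$ and $p_l=\delta^{2^l}\exp(-500\cdot4^l)$. With probability at least $1-\delta$, no step is $R$-faulty. Also,*
$$\mathbb EJ_r\le\delta^{-6\sqrt{R/r}}\,e^{5400R/r}\quad\text{for }0<r\le R.$$

(iii) *Let $\sigma=1$ and $p_l=\exp(-5^l)$. Almost surely, for every $R$, only finitely many steps are $R$-faulty.*

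**Proof.** Inequality (16) follows from (4). The rest is divided into four steps.

**Step 1. Two invariants.** At all times, for $l<j$ and $s\in\Theta$,
$$x_n,y^j\in B(y^l,r_l),\qquad\|x_n-s\|\le\|y^j-s\|\le\|y^l-s\|\le\|x_0-s\|.\tag{17}$$
These hold initially. By (4), they are preserved when there is no exit. At an exit of level $k$, the point $x_{n+1}$ lies on the segment $[z_n,y^k]$. Both endpoints lie in $B(y^l,r_l)$ for $l<k$, and neither is farther from $s$ than $y^k$ is. Convexity therefore preserves (17).

**Step 2. Proof of (i).** An *$l$-period* is a maximal block of consecutive steps with no exit of level less than $l$. There are at most
$$Y_l=1+X_0+\dots+X_{l-1}$$
such periods. Within one of them, $y^l$ changes only at exits of level $l$. By Step 1, its successive values $v_0,v_1,\dots$ are Fejér monotone with respect to $\Theta$.

At such an exit write $y=y^l$ and $z=z_n$, so that $\|y-z\|>r_l$. We have
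$$\Big\|\frac{y+z}2-s\Big\|^2=\frac{\|y-s\|^2+\|z-s\|^2}2-\frac{\|y-z\|^2}4.\tag{18}$$
Each heads therefore lowers $\|y^l-P_\Theta x_0\|^2$ by at least $r_l^2/4$. So an $l$-period contains at most $4D^2/r_l^2$ heads of level $l$. Lemma 2(ii) gives $p_l\,\mathbb EX_l\le4D^2r_l^{-2}\,\mathbb EY_l$, and by induction
$$\mathbb EY_l\le\prod_{j<l}\Big(1+\frac{4D^2}{p_jr_j^2}\Big)<\infty.\tag{19}$$
Thus, almost surely, every $X_l$ is finite and $\{x_n\}$ converges in norm.

After the last exit of level at most $l$, both $x_n$ and $z_n$ lie in $B(y^l,r_l)$. Hence $z_n-x_n\to0$, and the limit belongs to $\Theta$ by Lemma 1.

**Step 3. Few exits can cause a fault.** Call an exit of level $l$ *risky* if
$$\|y-s\|^2-\|z-s\|^2>r_l^2/2\quad\text{for some }s\in\Theta_R.$$
This is determined before the coin is tossed. By (18), a faulty step is a risky exit showing heads. Also by (18), a risky exit lowers $\|y^l-s\|^2$ by more than $r_l^2/2$ for its witness $s$, whatever the coin shows.

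For $l\ge1$, the checkpoint $y^{l-1}$ is constant during an $l$-period. By (17), the points $v_k$ lie in $B(y^{l-1},4r_l)$, and $\Theta_R\subset B(y^{l-1},R)$. By Lemma 3, the period contains at most
$$M_l=\exp(1+64\pi+32\pi R/r_l)$$
risky exits of level $l$. For $l=0$, we use the ball $B(x_0,2R)$ instead. This gives a finite bound $M_0$, and the displayed formula remains valid for $l=0$ when $\sigma=R$. Lemma 2(ii) now yields
$$\mathbb E[\text{number of }R\text{-faulty steps}]\le\sum_{l\ge0}p_lM_l\,\mathbb EY_l.\tag{20}$$

**Step 4. Proof of (ii) and (iii).** In case (ii), $M_l\le e^{303\cdot4^l}$. The $j$th factor in (19) is at most $5\cdot16^j/p_j\le e^{2\cdot4^j}/p_j$. Hence
$$\mathbb EY_l\le\delta^{1-2^l}e^{168\cdot4^l}.$$
The sum in (20) is therefore at most $\delta\sum_le^{-29\cdot4^l}<\delta$. The least $l$ with $2r_l<r$ has $4^l\le8R/r$, and $J_r\le Y_{l+1}$ by Lemma 2(i). This gives the bound on $\mathbb EJ_r$.

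In case (iii), for fixed $R$ we have $\ln\mathbb EY_l\le5^l/4+O(l^2)$ and $\ln M_l=O(4^l)$. So the sum in (20) is finite. Applying this to every positive integer $R\ge D$ completes the proof. ∎

We now show that the radius and the exponential in Theorem 2 are forced by the problem.

**Theorem 3 (Lower bounds).** *In the setting of Definition 3, suppose that a black-box algorithm has (W) almost surely on every problem of $\mathcal P_R$. Let $\theta>0$.*

(i) *If $R<\infty$ and $0<r\le R/700$, there is $f\in\mathcal P_R$ on which*
$$\mathbb P\big(\text{(F) holds and }J_r<e^{R/(100r)}\big)\le\theta.$$

(ii) *If $R=\infty$, there is $f\in\mathcal P_\infty$ on which (F) and (S) hold together with probability at most $\theta$.*

(iii) *If the algorithm also has (F) almost surely on every problem of $\mathcal P_R$, there is $f\in\mathcal P_R$ on which (S) holds with probability at most $\theta$.*

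**Proof.** In both constructions, $\xi_0,\xi_1,\dots$ are orthonormal vectors in an additional orthogonal summand.

**Step 1. Proof of (i).** Let $M=\lfloor e^{R/(81r)}\rfloor$. Then $M\ge e^{R/(100r)}>2^{10}$. Take $c$ and $h$ from Lemma 4, put $\eta=r/12$, and let $T$ be a multiple of $M$. For $0\le k\le T$, define
$$c_k=2r\,c(k/T),\qquad h_k=2r\,h(k/T),\qquad\nu_k=\frac{2r}{T}c'(k/T)+\frac{\xi_k}{T^2}.$$
The $\nu_k$ are linearly independent. Since $c'$ is bounded and uniformly continuous, (7) holds for large $T$. Since $80r\ln M\le R-\eta$, Lemma 4(i)–(iii) gives hypothesis (A) of Lemma 5.

By Lemma 4(iv), consecutive points among $c_0,c_{T/M},c_{2T/M},\dots,c_T$ are at least $2r$ apart. Thus (8) implies $J_r\ge M$, which proves (i).

**Step 2. An infinite path.** In $L^2(\mathbb R)$, let $\gamma(t)$ be the function $x\mapsto(1-|x-t|)_+$. The curve $\gamma$ is $C^1$, and
$$\|\gamma'(t+s)-\gamma'(t)\|^2=6s\quad(0\le s\le1).$$
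Also $\langle\gamma(t),\gamma(t')\rangle=\varphi(t-t')$, where $\varphi$ is the centered cubic B-spline. It is even, nonincreasing on $[0,\infty)$ and zero outside $(-2,2)$, with $\varphi(0)=2/3$.

Put $a=1$ if $R=\infty$, and $a=R/2$ otherwise. Let $\eta=a/24$. For small $\zeta>0$, set $\zeta_k=\zeta/(k+1)$, $t_k=\sum_{j<k}\zeta_j$, and
$$c_k=a(\gamma(t_k)-\gamma(0)),\qquad\nu_k=a\big(\zeta_k\gamma'(t_k)+\zeta_k^2\xi_k\big).$$
Then $\|c_{k+1}-c_k-\nu_k\|=O(a\zeta_k^{3/2})$ and $\|\nu_k\|=O(a\zeta_k)$. So (7) holds for small $\zeta$. Moreover,
$$\langle\nu_j,c_k-c_j\rangle=a^2\zeta_j\varphi'(t_j-t_k).\tag{21}$$
This is nonnegative for $j\le k$, and zero when $t_j\ge t_k+2$.

We have $t_k\to\infty$, and $\|c_k-c_j\|=a\sqrt{4/3}$ whenever $|t_k-t_j|\ge2$. Since $12\eta=a/2$, inequality (8) excludes (S).

**Step 3. Proof of (ii) and (iii).** Suppose that $R=\infty$. Let $h_k$ be a large positive multiple of the finite sum of those $\xi_j$ with $t_k<t_j<t_k+2$. By (21), hypothesis (A) holds. Lemma 5 gives (ii), and also (iii) for $R=\infty$.

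Suppose that $R<\infty$. Then $\|c_k\|\le a\sqrt{4/3}\le R-\eta$, so $c_k\in Z_k$ by (21). Also $\langle\nu_j,-a\gamma(0)-c_j\rangle=0$ for every $j$, so $-a\gamma(0)\in Z$. Under the assumption of (iii), hypothesis (B) holds, and Lemma 5 completes the proof. ∎

**Corollary 1.** *Let $R<\infty$ and $0<r\le R/700$. Consider all black-box algorithms that, on every problem of $\mathcal P_R$, converge in norm to a solution almost surely and have (F) with probability at least $1-\delta$. Then*
$$(1-\delta)\,e^{R/(100r)}\le\inf_{\text{algorithms}}\ \sup_{f\in\mathcal P_R}\mathbb EJ_r\le\delta^{-6\sqrt{R/r}}\,e^{5400R/r}.$$

**Proof.** The upper bound is Theorem 2(ii), because $\Theta_R=\Theta$ on $\mathcal P_R$. For the lower bound, Theorem 3(i) gives a problem on which $J_r\ge e^{R/(100r)}$ with probability at least $1-\delta-\theta$. Let $\theta\to0$. ∎

**Remark 1.**

(i) The projection in Theorem 1 is onto an intersection of at most two half-spaces, whatever $N$ is. It therefore has a closed form [10]. The algorithm uses no bound on $D$ or on $\Theta$, and it does not use $\kappa$.

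(ii) Theorem 2(iii) shows that, with no knowledge of the solution set, one can almost surely obtain a strongly convergent sequence that is Fejér* monotone in the sense of [25]. The starting index can even be chosen uniformly on each bounded subset of $\Theta$.

(iii) The exponential cost comes from protecting many solutions at once. Suppose that $\Theta=\{s\}$, and run the second algorithm with $\sigma=R\ge D$ and $p_l=\delta32^{-l}/4$. Until the first fault, the distances from $x_0,z_0,x_1,z_1,\dots$ to $s$ do not increase. Up to and including that step, level $l$ therefore has at most $2\cdot16^l$ risky exits and $4\cdot16^l+1$ heads. By Lemma 2, a fault has probability at most $\delta$, and $\mathbb E[J_r;\text{no fault}]=O(\delta^{-1}(R/r)^{9/2})$ for $r\le R$.

## 4. Examples

Weak and strong convergence coincide in finite dimensions, so we report no numerical experiments. The following two examples are computed exactly.

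**Example 1.** Let $H=\mathbb R^2$, $A_1=A_2=0$, $K_1=\{v:v_1\ge2\}$ and $K_2=\{v:v_1+v_2\ge3\}$. Start from $x_0=0$ with the cyclic control. Both (2) and the shrinking projection method produce the cuts $v_1\ge1$ and $v_1+v_2\ge2$, and hence the iterates $x_1=(1,0)$ and $x_2=(1,1)$. For the solution $s=(3,0)$,
$$\|x_1-s\|^2=4<5=\|x_2-s\|^2,\qquad\langle x_2-s,x_2-x_1\rangle=1.$$
So (F) and (3) both fail. The algorithm of Theorem 1 instead moves its anchor to $x_1=(1,0)$ and computes $u_2=(3/2,1/2)$, for which $\|u_2-s\|^2=5/2$.

**Example 2.** Let $H=\mathbb R$, $N=1$, $A_1=0$, $K_1=\{0\}$, $x_0=1$ and $\sigma=7/8$. In Theorem 1, we have $u_n=2^{-n}$ in every run. For the anchors to tend to $0$, an exit of level $0$ must occur at some point $x\in(0,1/8)$. If it shows heads, the threshold becomes $7/32>x$, and the anchor never moves again.

Thus (W) fails with probability at least $p_0=\delta/2$. For this algorithm, the failure bound in Theorem 1(iii) is sharp up to a factor of two.

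## 5. Discussion

(i) The shrinking projection method satisfies $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$ for $m>n$, so it has $J_r\le D^2/r^2$. Theorem 1 restores exact Fejér monotonicity and matches this bound in expectation, up to a constant, the factor $1/\delta$ and a squared logarithm.

(ii) The two ways of accepting a small risk behave very differently. An algorithm that may stop just short of the solution set can wait for a long move that is known to be safe. An algorithm that must converge to a solution cannot wait indefinitely. Lemma 5 turns this into the exponential lower bound.

(iii) Neither algorithm is claimed to converge to the nearest solution $P_\Theta x_0$. In Theorem 1, Fejér monotonicity concerns the anchors $x_n$, not the auxiliary points $u_n$.

(iv) The probabilities in Theorem 2(ii) are far too small to affect a computation. That result determines what is possible and the order of its cost. Its constants have not been optimized.

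## 6. Conclusions

For consistent systems of monotone Lipschitz variational inequalities, exact Fejér monotonicity and strong convergence to a solution can be obtained together with probability arbitrarily close to one. If the small risk is placed on the limit being a solution, no further assumption is needed, and the expected number of $r$-jumps is nearly quadratic in $1/r$. If the risk is placed on Fejér monotonicity, a known radius $R$ for the solution set suffices and cannot be dropped in the infinite-dimensional black-box model. The optimal worst-case number of jumps is then exponential in $R/r$. We have not determined the optimal dependence on $\delta$ in either case, or the best constant in the exponent of Corollary 1.
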